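# Counting the Local Minima of Shallow ReLU Networks: Sample Size, Surplus Width, & a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

How many local minima does the training loss of a neural network have on a typical sample? We determine the growth rate of this number for one-hidden-layer ReLU networks in the large-sample limit. A student of width $H$ is trained on $n$ Gaussian inputs in dimension $d\ge3$, labelled by a teacher of width $H_0\le H$ plus Gaussian noise. We count the strict local minima that have bounded weights and fit the sample at least as well as the teacher. For every positive noise level, their number is
$$n^{(H-H_0)(d-1)/2+o(1)}$$
with probability tending to one. Thus a single surplus neuron makes the number of spurious minima diverge as data are added. For one neuron and random labels we also give an exact formula for the expected number at every $n$ and $d$. It shows that the same law is already in force when $n$ is proportional to $d$.

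## 1 Introduction

The number of local minima is one of the most basic descriptions of a nonconvex loss, and for neural networks little is known about it. If the loss is smooth and the population risk has nondegenerate critical points, a large sample reproduces those points one for one [11]. Maillard, Ben Arous and Biroli [10] counted the critical points for a single smooth neuron. They obtained the growth rate of the expected number rigorously, under a technical hypothesis, and that of the typical number by the replica method. They left networks with many neurons as an open problem. For ReLU units, Jin et al. [7] stressed that sampling can create minima that the population risk does not have. How many does it create? Do they disappear when there are more data, or more neurons?

We answer these questions for one hidden layer, with the architecture fixed and the sample growing. More data and more neurons both increase the count, and we find the exact exponent.

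Earlier lower bounds for a single neuron use specially constructed data [2, 15]. Spurious minima of the population risk were found in [16] and described in [6], and both papers report that extra width helps training avoid them. The minima counted here are created by random sampling, and all of them fit at least as well as the teacher. Closest in theme is the work of Wang, Díaz and Jiang [18], who show that benign population landscapes need not transfer to nonsmooth empirical risks. We know of no earlier result that determines the growth of the typical count for a ReLU network with several neurons.

**Main Contributions**

- *Each surplus neuron multiplies the number of local minima by $n^{(d-1)/2}$.* We prove this lower bound with high probability, at every noise level. The minima are strict and have distinct losses.
- *The exponent is exact.* We prove a matching upper bound, up to logarithms. It covers the degenerate configurations in which neurons cluster, cancel, or share one teacher neuron.
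- *An exact formula in every dimension.* For one neuron and random labels, the expected count is an explicit finite sum. It equals $e^{O(d)}(n/d)^{(d-1)/2}$ whenever $n\ge2d$.

## 2 Theoretical Results

### 2.1 The Model and the Kinks of Its Loss

A ReLU unit is unchanged when its incoming weights are multiplied by a positive number and its outgoing weight is divided by that number. We remove this symmetry by describing each unit by the unit normal of its breakplane and its change of slope, as in [17]:
$$f_\theta(x)=\sum_{j=1}^H a_j\,(u_j\cdot x)_+,\qquad \theta=(a,u)\in\mathbb R^H\times(S^{d-1})^H .$$
Both layers are trained. The teacher is $f^*(x)=\sum_{k=1}^{H_0}a_k^*(u_k^*\cdot x)_+$, with $a_k^*\ne0$ and pairwise non-parallel unit vectors $u_k^*$. The data are
$$x_i\sim\mathcal N(0,I_d),\qquad y_i=f^*(x_i)+\sigma\xi_i,\qquad \xi_i\sim\mathcal N(0,1),$$
with all $x_i,\xi_i$ independent and $\sigma>0$. The loss is $L(\theta)=\frac12\sum_i r_i^2$, where $r_i=f_\theta(x_i)-y_i$. The teacher has loss $L^*=\frac12\sigma^2|\xi|^2$.

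For a function $g$, write $\mathbf g=(g(x_i))_{i\le n}$. If every $a_j\neq0$, we use the local coordinates $w_j=|a_j|u_j$ and put
$$s_j=\operatorname{sign}a_j,\qquad G_j=\sum_{i:\,u_j\cdot x_i>0}r_ix_i,\qquad P_j=\{i:u_j\cdot x_i=0\}.$$
We say that the inputs in $P_j$ *pin* neuron $j$. The *pattern* of $\theta$ is the list of signs, in $\{-,0,+\}$, of all $a_j$ and all $u_j\cdot x_i$. A strict local minimum has every $a_j\ne0$, since otherwise $u_j$ could move freely.

**Lemma 1.** *Suppose that every $a_j\ne0$. For all small $v$,*
$$L(w+v)-L(w)=\sum_jD_j(v_j)+\tfrac12|\mathbf f_{w+v}-\mathbf f_w|^2,\tag{1}$$
*where*
$$D_j(v_j)=s_j\Big[v_j\cdot G_j+\sum_{i\in P_j}r_i(v_j\cdot x_i)_+\Big].$$

*(a) The point $\theta$ is a local minimum if and only if every $D_j$ is nonnegative. In that case $u_j\cdot G_j=0$ and $|G_j|\le\sum_{i\in P_j}|r_i||x_i|$.*

*(b) Each pattern contains at most one strict local minimum.*

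*(c) Almost surely, any two such local minima with different fitted vectors $\mathbf f$ have different losses.*

A pinning input with $s_jr_i>0$ creates a convex kink, which can hold the breakplane in place. These are the attracting knots identified for scalar inputs by Sahs et al. [17]. Nondifferentiable minima and conditions such as (a) are studied in [9, 19]. We claim no novelty for Lemma 1.

### 2.2 The Square-Root Law

Fix any $B>\max_k|a_k^*|$. Let $N$ be the number of strict local minima of $L$ that satisfy $\max_j|a_j|\le B$ and $L(\theta)\le L^*$.

**Theorem 1.** *Fix $d\ge3$, $H\ge H_0\ge1$, $\sigma>0$, the teacher and $B$. Put $\kappa=(H-H_0)(d-1)/2$.*

*(a) There is a constant $C$ such that $\mathbb E N\le n^\kappa(\log n)^C$ for all large $n$.*

*(b) For every $\eta>0$ there is $c>0$ such that, with probability at least $1-\eta-o(1)$, at least $cn^\kappa$ of the minima counted by $N$ have pairwise different losses.*

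*In particular, $\log N/\log n\to\kappa$ in probability.*

The exponent has a simple heuristic explanation. A surplus neuron can be pinned by $d-1$ inputs in about $n^{d-1}$ ways. The kinks can then balance a gradient $G_j$ of size $O(1)$. The $d-1$ transverse coordinates of $G_j$ fluctuate on the scale $\sqrt n$, so a given choice succeeds with probability about $n^{-(d-1)/2}$. The number of successes is therefore the square root of the number of choices.

The proof has to overcome two difficulties. Nearby neurons have strongly correlated gradients, which could produce far more minima than this count suggests. The successes are also strongly correlated with one another, so a large expectation could come from rare samples.

**Implications.** At most one of the minima in (b) is global. One surplus neuron and any amount of label noise therefore give a number of spurious strict local minima that tends to infinity with $n$. Neither the teacher's weights nor the noise level affects the exponent. The minima are nevertheless accurate: by (3) below, each has in-sample squared prediction error $O(n^{-1}\log^2n)$.

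*Related Work.* Kac–Rice methods give bounds on the expected number of minima, and conditions for a trivial landscape, when the loss is smooth [1, 10, 12]. One-point and two-point Kac–Rice formulas are applied to a nonsmooth loss in [18]. The favorable ReLU landscapes of [8] require the number of parameters to grow with the sample, whereas we keep it fixed. Our lower bound borrows the second-moment approach to level sets of rough Gaussian fields, with Lemma 2 below in the role of local nondeterminism [3, 14].

### 2.3 An Exact Count in Every Dimension

Now let $H=1$ and $f^*=0$, so that the labels are pure noise. Let $N_0$ be the number of all strict local minima, with no restriction on weight or loss.

**Theorem 2.** *For $d\ge2$ and $n\ge d$,*
$$\mathbb EN_0=2^{1-n}\sum_{k=d}^n\binom nk+2\sum_{m=1}^{d-1}\binom nm\sum_{k=d-m+1}^{n-m}\binom{n-m}k2^{-(n-m)}\,\mathbb E\Big(\frac{\Theta_{m,k}}{2\pi}\Big)^m,$$
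*where $\Theta_{m,k}\in[0,\pi/2]$ and $\sin^2\Theta_{m,k}\sim\mathrm{Beta}\big(\frac{d-m+1}2,\frac{k+m-d}2\big)$. For all $n\ge2d$,*
$$(2\pi e)^{-d}\,(n/d)^{(d-1)/2}\le\mathbb EN_0\le2e^d\,(n/d)^{(d-1)/2}.$$

**Implications.** When $n/d\to\alpha\ge2$, the annealed complexity $d^{-1}\log\mathbb EN_0$ is $\frac12\log\alpha+O(1)$. It increases without bound with the number of samples per parameter.

**Conclusions.** The number of well-fitting local minima of a shallow ReLU network is governed by its surplus width, through the exponent $(H-H_0)(d-1)/2$. Theorem 1 keeps $d$ and $H$ fixed, so the problem of [10] remains open for several neurons in the proportional regime and for deeper networks. Our upper bound does not count minima with unbounded weights or with loss above $L^*$. Both halves of the proof use $d\ge3$, and we make no claim about the exponent of $N$ when $d=2$.

## 3 Proofs of Theoretical Results

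### 3.1 Notation and Typical Samples

In Sections 3.1–3.5, $n$ is large. The constants $c,C>0$ depend only on $d,H,\sigma,B$ and the teacher. We write $A\lesssim A'$ for $A\le(\log n)^CA'$.

Let $P_u^\perp$ be the projection onto $u^\perp$, and put $\Delta(u,u')=|P_u^\perp u'|$. This is the sine of the angle between two lines, and it is a metric on lines. Let $\Delta_*$ be the least distance between two teacher directions, with $\Delta_*=1$ if $H_0=1$. We write $\Pi_A$ for the projection onto a subspace $A$, or onto the column space of a matrix $A$.

A *gated sum* is a function
$$g(x)=\sum_j\mathbf 1\{u_j\cdot x>0\}\,v_j\cdot x$$
with at most $2H$ terms. Its *gates* are the unit vectors $u_j$ and its *slopes* are the vectors $v_j\in\mathbb R^d$. The difference of two networks is a gated sum.

Let $\gamma$ be the standard Gaussian measure and $X$ the matrix of inputs. We use three events.

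- **(X1)** $\max_i|x_i|\le\log n$, and any $d$ inputs are linearly independent.
- **(X2)** Every polyhedron $D$ with at most $2d+1$ facets contains between $\frac12n\gamma(D)-\log^2n$ and $2n\gamma(D)+\log^2n$ inputs.
- **(Y)** $\max_i|\xi_i|\le\log n$, and $|\langle\xi,\mathbf g\rangle|\le|\mathbf g|\log n$ for every gated sum $g$.

Each fails with probability smaller than any power of $1/n$. For (X1) this is the Gaussian tail bound.

For (X2) we use the relative Vapnik–Chervonenkis inequalities [4, Theorem 5.1]. Let $\gamma_n$ be the empirical measure and $\mathcal S$ the shatter coefficient of a class of sets. Each of
$$\sup_D\frac{\gamma(D)-\gamma_n(D)}{\sqrt{\gamma(D)}},\qquad \sup_D\frac{\gamma_n(D)-\gamma(D)}{\sqrt{\gamma_n(D)}}$$
exceeds $t$ with probability at most $4\mathcal S(2n)e^{-nt^2/4}$. Here $\mathcal S$ is polynomial. Take $t^2=n^{-1}\log^2n$.

For (Y), recall that $m$ hyperplanes in $\mathbb R^d$ determine only $O(m^d)$ sign vectors; see [5] for the count of open regions. Given $X$, the vectors $\mathbf g$ therefore lie in $n^{O(1)}$ subspaces of dimension at most $2Hd$. A union bound gives (Y), also conditionally on $X$.

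### 3.2 Local Structure of the Loss

*Proof of Lemma 1.* For small $v$, no nonzero $w_j\cdot x_i$ changes sign. Hence
$$f_{w+v}(x_i)-f_w(x_i)=\sum_js_j\big[\mathbf 1\{u_j\cdot x_i>0\}\,v_j\cdot x_i+\mathbf 1\{i\in P_j\}(v_j\cdot x_i)_+\big].$$
Expanding the square gives (1).

(a) The $D_j$ are positively homogeneous of degree one. The last term of (1) is nonnegative and $O(|v|^2)$. This proves the equivalence. The two consequences follow by taking $v_j=\pm u_j$ and $v_j=-s_jG_j$.

(b) The vectors $w$ with a given pattern form a convex cone that is open in its linear span. On this cone $\mathbf f_w$ is linear, so $L$ is convex.

(c) At a local minimum in such a cone, $\mathbf f$ is the projection of $y$ onto a subspace determined by $X$ and the pattern. There are finitely many patterns. Two different subspaces give different quadratic forms $|y-\Pi y|^2$, which agree only on a null set of $y$. □

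### 3.3 A Breakplane Cannot Be Hidden by Distant Neurons

**Lemma 2.** *There are $c_0,c\in(0,1/2)$, depending only on $d$ and $H$, such that the following holds under (X2). Let $g$ be a gated sum, let $u$ be a unit vector, and let $n^{-1}\log^3n\le\rho\le1$. Let $J$ be a set of gates with*
$$\Delta(u_j,u)\le c_0\rho\quad(j\in J),\qquad \Delta(u_k,u)\ge\rho\quad(k\notin J).$$
*Put $v=\sum_{j\in J}\operatorname{sign}(u_j\cdot u)\,v_j$. Then at least $cn\rho$ inputs satisfy both*
$$|g(x_i)|\ge c\big(|P_u^\perp v|+\rho|v|\big)\quad\text{and}\quad |u_k\cdot x_i|\ge c\,\Delta(u_k,u)\,|x_i|\ \text{ for all }k\notin J.$$
*In particular,*
$$n\rho\,|P_u^\perp v|^2+n\rho^3|v|^2\le C|\mathbf g|^2.\tag{2}$$

*Proof.* Write $x=tu+x'$ with $x'\perp u$. For $k\notin J$ put $\Delta_k=\Delta(u_k,u)$ and $e_k=P_u^\perp u_k/\Delta_k$. If $c_1=c_1(d,H)\le1/4$ is small, a random unit vector $e\perp u$ satisfies $|e\cdot e_k|\ge4c_1$ for all $k\notin J$ with positive probability. Fix such an $e$. Let $Q\subset u^\perp$ be a cube with center $e$ and circumradius $c_1$, and put
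$$D_\pm=\{x:\ x'\in Q,\ \pm t\in[c_1\rho,2c_1\rho]\}.$$

On $D_+\cup D_-$ we have $|x|\le2$. For $k\notin J$, the number $u_k\cdot x=(u_k\cdot u)t+\Delta_ke_k\cdot x'$ has constant sign on this union, and its absolute value is at least $c_1\Delta_k$. For $j\in J$ and $c_0=c_1/4$, the sign of $u_j\cdot x$ is that of $(u_j\cdot u)t$. Thus $g(x)=\ell_\pm\cdot x$ on $D_\pm$, with $\ell_+-\ell_-=v$.

Put $\|\ell\|_\rho=|P_u^\perp\ell|+\rho|\ell|$, and choose the sign for which $\|\ell_\pm\|_\rho\ge\frac12\|v\|_\rho$. In the coordinates $(t/\rho,x')$, the set $D_\pm$ is a box of fixed size, and the gradient of $g$ on it has norm at least $\|\ell_\pm\|_\rho/3$. Some half-space therefore cuts off a fixed fraction of the box on which $|g|\ge c\|v\|_\rho$. This polyhedron has Gaussian measure at least $c\rho$. Apply (X2). □

The proof also shows that a gated sum with pairwise non-parallel gates vanishes almost everywhere only if all its slopes vanish.

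### 3.4 The Upper Bound

**Theorem 1(a).** *$\mathbb EN\lesssim n^\kappa$.*

*Proof.* By Lemma 1(b), $N\le n^{O(1)}$ always. It therefore suffices to bound the expectation on the event where (X1), (X2) and (Y) hold.

For $u\in(S^{d-1})^H$, let $N(u)$ be the number of counted minima $(a,u')$ with $\max_j|u'_j-u_j|\le1/n$. With $du$ the uniform probability measure,
$$N\le Cn^{H(d-1)}\int N(u)\,du .$$
The signs of $u_j\cdot x_i$ and $u_j'\cdot x_i$ can differ only if $|u_j\cdot x_i|\le n^{-1}\log n$. By (X2), there are $\lesssim1$ such inputs. Hence $\lesssim1$ patterns occur, and $N(u)\lesssim1$.

**Step 1: a Gaussian vector must be small.** Define $F\in\mathbb R^{n\times H}$ and $\Psi:\bigoplus_ju_j^\perp\to\mathbb R^n$ by
$$F_{ij}=(u_j\cdot x_i)_+,\qquad(\Psi v)_i=\sum_j\mathbf 1\{u_j\cdot x_i>0\}\,v_j\cdot x_i .$$
Put $\Sigma=\Psi^\top(I-\Pi_F)\Psi$.

Suppose that $(a,u')$ is counted by $N(u)$. Let $F'$ be its feature matrix and $r=F'a-y$ its residual. Since $|a_j|\le B$, we have $\max_i|r_i|\lesssim1$. Each neuron is pinned by at most $d-1$ inputs. Lemma 1(a) and the bound on the number of sign changes give
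$$F'^\top r=0,\qquad\Big|\sum_i\mathbf 1\{u_j\cdot x_i>0\}\,r_ix_i\Big|\lesssim1 .$$
Moreover, $F_{ij}-F'_{ij}=\mathbf 1\{u_j\cdot x_i>0\}(u_j-u'_j)\cdot x_i$, up to an error of at most $|x_i|/n$ on the inputs that change sign. Consequently
$$|\Psi^\top r|\lesssim1,\qquad|F^\top r|\lesssim n^{-1},\qquad|(F-F')a|\lesssim n^{-1/2},\qquad\|\Psi\|\lesssim n^{1/2}.$$

Let $R=(I+nFF^\top)^{-1}$. Then $\|R\|\le1$, $\|RF\|\le n^{-1/2}$ and $R=I-nRFF^\top$. Each term on the right of
$$\Psi^\top Ry=\Psi^\top RFa-\Psi^\top R(F-F')a-\Psi^\top r+n\,\Psi^\top RF\,F^\top r$$
therefore has norm $\lesssim1$.

The left side does not depend on $(a,u')$. Given $X$, it is Gaussian with covariance $\sigma^2\Psi^\top R^2\Psi\succeq\sigma^2\Sigma$. Bounding its coordinates in an eigenbasis gives
$$\mathbb P\big(N(u)\ge1\text{ and (Y)}\mid X\big)\lesssim\det(I+\Sigma)^{-1/2}.$$

**Step 2: the geometry of a good fit.** For $g=f_\theta-f^*$, the inequality $L(\theta)\le L^*$ reads $|\mathbf g|^2\le2\sigma\langle\xi,\mathbf g\rangle$. By (Y),
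$$|\mathbf f_\theta-\mathbf f^*|\le2\sigma\log n.\tag{3}$$
So if $N(u)\ge1$, there is an $a$ for which $g=f_{(a,u)}-f^*$ satisfies $|\mathbf g|\lesssim1$.

Let $j(k)$ be the student direction closest to $u_k^*$, and let $\delta_k$ be their distance. We call $j(k)$ the *anchor* of $k$. Apply (2) to $g$ at $u_k^*$, with $J$ consisting of that teacher gate and $\rho=\min(\delta_k,\Delta_*)$. Either $\rho<n^{-1}\log^3n$ or $n\rho^3\lesssim1$. In both cases
$$\delta_k\lesssim n^{-1/3}.\tag{4}$$
In particular the anchors are distinct.

For almost every $u$, the distances between student directions are distinct. Let $\mathcal T$ be their minimum spanning tree. For an edge $e$, let $\ell_e$ be the larger of its length and $1/n$. The edge from $j$ to its nearest neighbor belongs to $\mathcal T$. Let $\varepsilon_j$ be its value of $\ell_e$, with $\varepsilon_1=1$ if $H=1$. Let $m_e\in\{0,1,2\}$ be the number of endpoints for which $e$ is the nearest-neighbor edge. Then
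$$\prod_j\varepsilon_j=\prod_{e\in\mathcal T}\ell_e^{m_e}.\tag{5}$$

We associate an edge $e_k$ with each teacher neuron. Let $e=\{j(k),j'(k)\}$ be the nearest-neighbor edge of its anchor.

- If $m_e=1$, put $e_k=e$.
- If $m_e=2$, let $e_k$ be the shortest edge leaving $\{j(k),j'(k)\}$. It lies in $\mathcal T$ by the cut property.

In both cases $m_{e_k}\le1$. Put $\rho_k=\ell_{e_k}$. If $H$ is too small for $e_k$ to exist, put $\rho_k=1$. Write $\bar\varepsilon_k=\varepsilon_{j(k)}$, so that $\bar\varepsilon_k\le\rho_k$.

Call $k$ *paired* if $\bar\varepsilon_k\le c_2\rho_k$, where $c_2=c_0\Delta_*/(4H)$. Then $j(k)$ and $j'(k)$ are mutual nearest neighbors, and we write $W_k$ for the plane spanned by their directions. By (4), the pairs of different teacher neurons are disjoint. If $k$ is not paired, $\bar\varepsilon_k$ and $\rho_k$ agree up to a constant.

We claim that
$$\delta_k\lesssim(n\bar\varepsilon_k)^{-1/2},\qquad\operatorname{dist}(u_k^*,W_k)\lesssim(n\rho_k)^{-1/2}\ \text{ if $k$ is paired.}\tag{6}$$
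For the first bound, take $\rho=\bar\varepsilon_k\Delta_*/2$ and let $J$ consist of the teacher gate and its anchor. For the second, take $\rho=\rho_k\Delta_*/2$ and add $j'(k)$ to $J$. There are three cases.

- If $\rho<n^{-1}\log^3n$, the bound is trivial.
- If $\delta_k>c_0\rho$, then $n\rho\delta_k^2\le Cn\delta_k^3\lesssim1$. This suffices, since $\operatorname{dist}(u_k^*,W_k)\le\delta_k$.
- Otherwise (2) applies at the anchor's direction. Here $|P^\perp v|=|a_k^*|\delta_k$ for the first bound, and $|P^\perp v|\ge|a_k^*|\operatorname{dist}(u_k^*,W_k)$ for the second.

This proves (6). Note that (4) and (6) are conditions on $u$ alone.

**Step 3: the determinant.** The number $v^\top\Sigma v$ is the minimum of $|\mathbf g|^2$ over gated sums with gates $u_j$ and slopes $v_j+b_ju_j$, where $b\in\mathbb R^H$. Apply (2) with $J=\{j\}$ and $\rho=\varepsilon_j$. For paired $k$, apply it also with $J=\{j(k),j'(k)\}$ and $\rho=\rho_k$. We obtain
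$$n\varepsilon_j|v_j|^2\lesssim v^\top(I+\Sigma)v,\qquad n\rho_k\big|\Pi_{W_k^\perp}(v_{j(k)}\pm v_{j'(k)})\big|^2\lesssim v^\top(I+\Sigma)v,$$
where the sign is that of $u_{j(k)}\cdot u_{j'(k)}$. The identity matrix covers scales below $n^{-1}\log^3n$.

The sum of the left sides is a block-diagonal form, and $W_k^\perp$ has dimension $d-2$. Hence
$$\det(I+\Sigma)^{-1/2}\lesssim\prod_j(n\varepsilon_j)^{-(d-1)/2}\prod_k(\bar\varepsilon_k/\rho_k)^{(d-2)/2}.\tag{7}$$

**Step 4: the volume.** Call an edge *long* if $\ell_e>\Delta_*/(2H)$. Divide the tuples $u$ satisfying (4) and (6) into classes. A class fixes the tree, its nearest-neighbor edges and long edges, the anchors, the pairs, the edges $e_k$, and every $\ell_e$ up to a factor of two. There are $\lesssim1$ classes. We claim that each has measure
$$\lesssim\prod_{e\in\mathcal T}\ell_e^{d-1}\ \prod_k(n\bar\varepsilon_k)^{-1/2}(n\rho_k)^{-(d-2)/2}.\tag{8}$$

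Delete the long edges, whose factors in (8) are bounded below. No edge inside a pair is deleted. By (4), each remaining component contains at most one anchor. Root each component at its anchor, if it has one, and integrate from the leaves.

- A non-root vertex lies within $\ell_e$ of its parent, which contributes $C\ell_e^{d-1}$.
- A root that is not an anchor contributes at most $1$.
- An unpaired anchor contributes $\lesssim(n\bar\varepsilon_k)^{-(d-1)/2}$, by (6).
- A paired anchor is integrated together with its partner. By rotation invariance we may average over a uniform $u_k^*$ and integrate that variable first. By (4) and (6), it lies near the anchor's line, with one transverse coordinate $\lesssim(n\bar\varepsilon_k)^{-1/2}$ and the other $d-2$ coordinates $\lesssim(n\rho_k)^{-1/2}$. The pair itself then contributes $C\bar\varepsilon_k^{\,d-1}$.

This proves (8).

Multiply (7) and (8) by $n^{H(d-1)}$ and use (5). The contribution of one class to $\mathbb EN$ is
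$$\lesssim n^\kappa\prod_{e\in\mathcal T}\ell_e^{(d-1)(1-m_e/2)}\prod_k\bar\varepsilon_k^{\,(d-3)/2}\rho_k^{-(d-2)}.$$
Every edge factor is at most $1$, and that of $e_k$ is at most $\rho_k^{(d-1)/2}$. If two teacher neurons have the same edge $e_k$, the triangle inequality gives $\Delta_*\le3\rho_k+o(1)$, so using that edge more than once costs only a constant. The contribution is therefore
$$\lesssim n^\kappa\prod_k(\bar\varepsilon_k/\rho_k)^{(d-3)/2}\le n^\kappa,$$
since $d\ge3$. Summing over the classes completes the proof. □

### 3.5 The Lower Bound

**Theorem 1(b).** *For every $\eta>0$ there is $c>0$ such that, with probability at least $1-\eta-o(1)$, at least $cn^\kappa$ counted minima have pairwise different losses.*

*Proof.* Put $h=H-H_0$ and $q=h(d-1)=2\kappa$. In this proof $u=(u_1,\dots,u_h)$ lists only the surplus directions. Step 2 covers the case $h=0$, and elsewhere we assume $h\ge1$.

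We place the surplus neurons near one teacher neuron, at $M$ well-separated scales that do not depend on $n$. Different scales give nearly independent trials. The constants $c,C$ will not depend on $M$ or on the scales. The constants $c',C'$, and those hidden in $\lesssim$, $O(\cdot)$ and $o(\cdot)$, may.

**Step 1: the scales.** Fix a great circle through $u_1^*$. For small $\varepsilon$, let $\mathcal C_{j,\varepsilon}$ be the closed cap of geodesic radius $\varepsilon$ centered on this circle at distance $4j\varepsilon$ from $u_1^*$. Put $\mathcal U_\varepsilon=\prod_{j\le h}\mathcal C_{j,\varepsilon}$. These caps have $\Delta$-distance at least $\varepsilon$ from one another and from every teacher direction.

In $L^2(\gamma)$, let $T$ be the space of gated sums with gates $u_k^*$. Let $F(u)$ be the span of the functions $(u_j\cdot x)_+$. For $v\in\bigoplus_ju_j^\perp\cong\mathbb R^q$, let $\psi_uv$ be the gated sum with gates $u_j$ and slopes $v_j$. Define two Gram matrices:

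- $K(u)$ is that of $\psi_u$ after projecting out $T+F(u)$;
- $K(u,u')$ is that of $(\psi_u,\psi_{u'})$ after projecting out $T+F(u)+F(u')$.

By the remark after Lemma 2, all Gram matrices involved are uniformly positive definite on compact sets of pairwise non-parallel gates.

For $u\in\mathcal U_\varepsilon$, every gated sum with gates $u_j$ is congruent modulo $T$ to
$$g_0(x)=\sum_j\big(\mathbf 1\{u_j\cdot x>0\}-\mathbf 1\{u_1^*\cdot x>0\}\big)\,v_j\cdot x .$$
This function is supported on a cone of measure at most $C\varepsilon$. Hence $K(u)\preceq C\varepsilon I$, and
$$\det K(u)\le C\varepsilon^q.\tag{9}$$

Now fix $\varepsilon$, take $u'\in\mathcal U_{\varepsilon'}$, and let $g_0$ be such a function for $u'$. Every gated sum $g$ with gates $u_j,u_k^*$ satisfies $|g(x)|\le C_\varepsilon\|g\|\,|x|$. Thus
$$|\langle g,g_0\rangle|\le C_\varepsilon\sqrt{\varepsilon'}\,\|g\|\,\|g_0\|.$$
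This includes $g\in T$, so projecting out $T$ changes $g_0$ by a vanishing fraction of its norm as $\varepsilon'\to0$. After this projection, the spaces of gated sums for $u$ and for $u'$ therefore become orthogonal, uniformly in $u,u'$. If the cosine of their least angle is $\beta$, then $K(u,u')\succeq(1-\beta)\,\big(K(u)\oplus K(u')\big)$.

We can thus choose $\varepsilon_1>\dots>\varepsilon_M$, with $\varepsilon_{l+1}\le\varepsilon_l/(10h)$, such that for $u,u'$ at different scales
$$\det K(u,u')^{-1/2}\le(1+1/M)\,\big(\det K(u)\det K(u')\big)^{-1/2}.\tag{10}$$

The functions $\mathbf 1\{e\cdot x>0\}\mathbf 1\{e'\cdot x>0\}xx^\top$ form a Glivenko–Cantelli class, because the indicators form a VC class and $|x|^2$ is integrable. With probability $1-o(1)$, all empirical Gram matrices of gated sums, divided by $n$, are therefore within $o(1)$ of their population values. Under (X1), this remains true after deleting $\lesssim n^{3/5}$ inputs.

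In Steps 2–4 we condition on an $X$ with this property that also satisfies (X1) and (X2). All estimates are uniform in such $X$ and in the directions considered.

**Step 2: fitting with the surplus directions frozen.** Fix $u$ at one of the scales. Give the first $H_0$ neurons the signs of the teacher's coefficients, and put $w_k^*=|a_k^*|u_k^*$. Parametrize the network by
$$z=\big((w_k-w_k^*)_{k\le H_0},\,(a_j)_{j\le h}\big),$$
where the $a_j$ are the surplus coefficients. Let $\hat z$ be the lexicographically first minimizer of $L$ on the ball $|z|\le n^{-2/5}$. Then $L(\hat z)\le L(0)=L^*$, and all coefficients are bounded by $B$.

Let $I_0$ be the set of $i$ with $|w_k^*\cdot x_i|\le n^{-2/5}|x_i|$ for some $k$. By (X1) and (X2), $|I_0|\lesssim n^{3/5}$. Let $A=A(u)$ be the matrix whose $i$th row lists the features $\operatorname{sign}(a_k^*)\mathbf 1\{u_k^*\cdot x_i>0\}x_i$ and $(u_j\cdot x_i)_+$. Then $A^\top A\succeq c'nI$. On the ball,
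$$\mathbf f_z-\mathbf f^*=Az+\mathbf e_z,\qquad\operatorname{supp}\mathbf e_z\subset I_0,\qquad|\mathbf e_z|\lesssim n^{3/10}|z|,\tag{11}$$
where $e_z$ is a gated sum.

Assume (Y). By (3) and (11), $|\hat z|\lesssim n^{-1/2}$, so $\hat z$ is interior. The least-squares solution $z^\circ=\sigma(A^\top A)^{-1}A^\top\xi$ also satisfies $|z^\circ|\lesssim n^{-1/2}$. At both points, (11) and (Y) give
$$\big|L(z)-\tfrac12|Az-\sigma\xi|^2\big|\lesssim n^{-1/5}.$$
Since $L(\hat z)\le L(z^\circ)$, it follows that $|A(\hat z-z^\circ)|\lesssim n^{-1/10}$. Thus, with probability $1-o(1)$, the point $\hat z$ is interior and its residual $r$ satisfies
$$\sqrt n\,|\hat z-z^\circ|=o(1),\qquad|r+\sigma(I-\Pi_A)\xi|=o(1),\qquad\max_i|r_i+\sigma\xi_i|=o(1).\tag{12}$$

If the network $\hat z$ is a local minimum of the full loss, it is strict. Indeed, a small perturbation changes the outputs on the unpinned inputs by a gated sum with separated gates. By Lemma 2, this sum is nonzero on at least $c'n$ inputs unless the perturbation is zero. So the last term of (1) is positive. When $h=0$ no direction is frozen, and this proves the theorem.

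**Step 3: one candidate.** A *vertex* is a set $V$ of $d-1$ indices whose input matrix $X_V$ has least singular value at least $1$. A *candidate at scale $l$* is a tuple of disjoint vertices $V_1,\dots,V_h$ with unit normals $u=(u_1,\dots,u_h)\in\mathcal U_{\varepsilon_l}$. By (X1), $V_j$ is exactly the set of inputs that pin $u_j$, so we may identify the candidate with $u$.

Let $\Psi\in\mathbb R^{n\times q}$ be $\psi_u$ evaluated on the sample. At $\hat z$, put $S=\Psi^\top r=(P_{u_j}^\perp G_j)_{j\le h}$. Define two events.

- $\mathcal A_u$: the point $\hat z$ is interior, every surplus $a_j$ is nonzero, and $s_jr_i>\sigma$ for all $j\le h$ and $i\in V_j$.
- $\mathcal E_u$: the event $\mathcal A_u$ holds, and $\big|s_jS_j+\frac\sigma2\sum_{i\in V_j}x_i\big|<\frac\sigma2$ for all $j\le h$.

On $\mathcal E_u$, the network is a counted minimum. To see this, note that interior minimality makes the functions $D$ of the first $H_0$ neurons nonnegative. It also gives $u_j\cdot G_j=0$ for the surplus neurons, so $G_j=S_j$. The singular value condition then yields $s_jG_j=-\sum_{i\in V_j}\mu_ix_i$ with $0<\mu_i<\sigma$. Hence
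$$D_j(v)=\sum_{i\in V_j}\big[s_jr_i(v\cdot x_i)_+-\mu_i\,v\cdot x_i\big]\ge0,$$
and Lemma 1(a) and Step 2 apply.

Let $p_1=\mathbb P(\xi_1>1)$. Each coordinate of $\sqrt nz^\circ$ is Gaussian with variance bounded below. Setting any $2q$ specified noise variables to zero changes it by $o_{\mathbb P}(1)$. By (12), the signs $s_j$ therefore agree, with probability $1-o(1)$, with signs that are independent of those variables. It follows that
$$\mathbb P(\mathcal A_u)=p_1^q+o(1),\qquad\mathbb P(\mathcal A_u\cap\mathcal A_{u'})=p_1^{2q}+o(1),\tag{13}$$
where the second equality holds for candidates with disjoint index sets.

We now isolate a part of the noise that moves $S$ and leaves the fit unchanged. Put
$$Z_u=\{\zeta\in\mathbb R^n:\ A^\top\zeta=0,\ \ \zeta_i=0\text{ for }i\in I_0\cup V_1\cup\dots\cup V_h\}.$$
By (11), adding $\zeta\in Z_u$ to $\xi$ changes $L$ by a constant on the whole ball. So it changes neither $\hat z$ nor $\mathcal A_u$, and it changes $r$ by $-\sigma\zeta$. Therefore
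$$S=-\sigma\Psi^\top\Pi_{Z_u}\xi+b,$$
where $b$, the signs $s_j$ and the event $\mathcal A_u$ depend only on $(I-\Pi_{Z_u})\xi$. That vector is independent of the first term.

Both $\Psi^\top\Pi_{Z_u}\Psi$ and $\Psi^\top(I-\Pi_A)\Psi$ are Schur complements of empirical Gram matrices, and both equal $n(K(u)+o(1))$. The matrix $I-\Pi_A-\Pi_{Z_u}$ is a projection. Hence $\Psi^\top(I-\Pi_A-\Pi_{Z_u})\xi$ has covariance $o(n)$. Together with (12) and $\|\Psi\|\le C\sqrt n$, this shows that $b=o_{\mathbb P}(\sqrt n)$.

The target set for $S$ is a product of $h$ balls. It has a fixed volume $v_0$ and lies within $\lesssim1$ of the origin. Integrating the Gaussian density over it and using (13) gives
$$\mathbb P(\mathcal E_u)=(1+o(1))\,p(u),\qquad p(u):=p_1^qv_0\,(2\pi\sigma^2n)^{-q/2}\det K(u)^{-1/2}.\tag{14}$$

**Step 4: two candidates.** Let $Z=Z_u\cap Z_{u'}$ and condition on $(I-\Pi_Z)\xi$. This determines $\mathcal A_u$, $\mathcal A_{u'}$ and both target sets. The pair $(S,S')$ is then Gaussian with covariance $\sigma^2\Gamma$, where
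$$\Gamma=[\Psi,\Psi']^\top\Pi_Z[\Psi,\Psi'].$$

If the scales differ, $\Gamma=n(K(u,u')+o(1))$. Bound the density by its maximum and use (10) and (13). For disjoint index sets this gives
$$\mathbb P(\mathcal E_u\cap\mathcal E_{u'})\le(1+1/M+o(1))\,p(u)p(u').\tag{15}$$
If the index sets overlap, it gives the bound $Cp(u)p(u')$.

Suppose next that both candidates have scale $\varepsilon$. Put $t_j=\Delta(u_j,u'_j)\le2\varepsilon$. Let $\tau_j=t_j$ if $t_j\ge2n^{-1}\log^3n$, and $\tau_j=1/n$ otherwise.

The value of $\Gamma$ at $(v,v')$ is a minimum of $\sum_ig(x_i)^2$, where the sum omits $I_0$ and the at most $2q$ pinning inputs. The minimum is over gated sums with arbitrary slopes at the teacher gates, slopes $v_j+b_ju_j$ at $u_j$, and slopes $v'_j+b'_ju'_j$ at $u'_j$. We apply Lemma 2 in two ways.

- If $\tau_j=t_j$, apply it to each of the gates $u_j,u'_j$ alone, with $\rho=t_j/2$.
- If $t_j\le c_0\varepsilon$, apply it to the two gates together, with $\rho=\varepsilon$.

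Each application supplies at least $c\log^3n$ inputs. They satisfy $|u_k^*\cdot x_i|\ge c\varepsilon|x_i|$ for all $k$, so they avoid $I_0$, and deleting $2q$ of them is harmless. Let $\Pi_j$ project onto a $(d-2)$-dimensional space orthogonal to $u_j$ and $u'_j$. The quadratic form of $I+\Gamma$ is then at least
$$c\sum_j\Big[n\tau_j\big(|v_j|^2+|v'_j|^2\big)+n\varepsilon\,|\Pi_j(v_j+v'_j)|^2\Big].$$
When $t_j>c_0\varepsilon$, the second term is already controlled by the first. Thus
$$\det(I+\Gamma)\ge c\prod_j(n\tau_j)^d(n\varepsilon)^{d-2}.$$

The target sets have bounded diameter, so $\mathbb P(\mathcal E_u\cap\mathcal E_{u'})\le C\det(I+\Gamma)^{-1/2}$. By (9), $p(u)p(u')\ge c(n\varepsilon)^{-q}$. We conclude that
$$\mathbb P(\mathcal E_u\cap\mathcal E_{u'})\le C\,p(u)p(u')\prod_j(\varepsilon/\tau_j)^{d/2}.\tag{16}$$
This includes the case $u=u'$.

**Step 5: the second moment.** We return to random $X$. The normal line of $d-1$ Gaussian inputs is uniform and independent of their singular values. So the expected number $\nu_l$ of vertices with a normal in $\mathcal C_{j,\varepsilon_l}$ does not depend on $j$, and it is a positive constant times $\binom n{d-1}$. Let $n_l$ be the number of candidates at scale $l$. The law of large numbers for U-statistics gives $n_l=(1+o_{\mathbb P}(1))\nu_l^h$.

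Let $Q_{l,j}$ be the sum of $(\varepsilon_l/\tau)^{d/2}$ over ordered pairs of vertices with normals in $\mathcal C_{j,\varepsilon_l}$. Here $\tau$ is defined from the distance $t$ of the normals as in Step 4. We bound its expectation.

- For disjoint vertices, the normals are independent and uniform in the cap, so $\mathbb P(t\le s)\le C(s/\varepsilon_l)^{d-1}$. Since $d/2<d-1$, these pairs contribute at most $(C+o(1))\nu_l^2$.
- There are $O(n^{2(d-1)-m})$ pairs of index sets sharing $m\ge1$ indices. Given the shared inputs, their normals are independent uniform lines in a space of dimension $d-m$. Thus $\mathbb P(t\le s)\le Cs^{d-1-m}$, and $\mathbb E\tau^{-d/2}\lesssim1+n^{d/2-(d-1-m)}$. These pairs contribute $\lesssim n^{2(d-1)}(n^{-m}+n^{1-d/2})=o(\nu_l^2)$.

Hence $\mathbb EQ_{l,j}\le C_1\nu_l^2$ for large $n$, with $C_1$ independent of the scales.

Call scale $l$ *good* if $Q_{l,j}\le(4hC_1/\eta)\nu_l^2$ for all $j$. By Markov's inequality, a scale is bad with probability at most $\eta/4$. Applying that inequality again, the number $M'$ of good scales is at least $M/2$ with probability at least $1-\eta/2$.

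Condition on such an $X$ that also has the earlier properties, and put
$$U=\frac1{M'}\sum_{l\text{ good}}\ \frac1{n_l}\sum_{u\text{ at scale }l}\frac{\mathbf 1_{\mathcal E_u}}{p(u)}.$$
By (14), $\mathbb EU=1+o(1)$. Only an $O(1/n)$ fraction of the pairs of candidates share an index. So by (15), pairs at different scales contribute at most $1+1/M+o(1)$ to $\mathbb EU^2$. By (16), pairs at equal scales contribute at most
$$\frac{C}{M'^2}\sum_{l\text{ good}}n_l^{-2}\prod_jQ_{l,j}\le\frac{C_\eta}M,$$
where $C_\eta$ does not depend on $M$. Take $M\ge8(1+C_\eta)/\eta$. Chebyshev's inequality gives $U\ge1/2$ with conditional probability at least $1-\eta/2-o(1)$.

Each term of $U$ is at most $1/(n_lp(u))\le C'n^{-q/2}$. With probability at least $1-\eta-o(1)$, at least $c'n^{q/2}=c'n^\kappa$ of the events $\mathcal E_u$ therefore occur.

It remains to separate the losses. Suppose that two successful candidates $u,u'$ give the same fitted vector, and apply (2) to the difference of the two networks. Put $\rho_0=\varepsilon_M/2$. Every gate other than $u_j$, and possibly $u'_j$, is at distance at least $\rho_0$ from $u_j$.

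- If $\Delta(u_j,u'_j)>c_0\rho_0$, take the single gate $u_j$ and $\rho=c_0\rho_0$. This gives $a_j=0$, which $\mathcal A_u$ excludes.
- Otherwise the two gates lie in the same cap. Taking both, with $\rho=\rho_0$, gives $a_ju_j=a'_ju'_j$ and hence $u_j=u'_j$.

So different candidates give different fitted vectors. By Lemma 1(c), they almost surely give different losses. □

The last assertion of Theorem 1 follows from (b), (a) and Markov's inequality.

### 3.6 The Exact Count

*Proof of Theorem 2.* By the symmetry $y\mapsto-y$, it suffices to count the minima with $a>0$ and double the result. Put $w=au$. Fix a set $P$ of $m\le d-1$ pinning inputs and a disjoint set $I$ of $k$ active inputs. Let $V=\ker X_P$.

If $k<d-m$, the loss is locally constant along a line in $V$. If $k=d-m$ and $m\ge1$, there is a direction $v$ with $X_Iv=0$ and $X_Pv<0$, and the loss is locally constant along it. Neither case gives a strict minimum.

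In the remaining cases, the only possible minimum with this pattern is the unique least-squares fit $w\in V$ to the data in $I$. Put $r_I=X_Iw-y_I$. Since $X_I^\top r_I\perp V$, we can write $X_I^\top r_I=-X_P^\top\mu$. By Lemma 1(a), $w$ is a local minimum with the given pattern exactly when

1. $X_Iw>0$;
2. $x_i\cdot w<0$ for all $i\notin I\cup P$;
3. $0\le\mu_i\le-y_i$ for all $i\in P$.

Almost surely, the inequalities in condition 3 are strict when they hold. The first-order term of (1) is then positive off $V$, and the quadratic term is positive on $V\setminus\{0\}$. So the minimum is strict.

Rotating $X_I$ and $y_I$ together shows that $X_Iw$ has a uniform direction in $\mathbb R^k$, independent of $|r_I|\sim\sigma\chi_{k+m-d}$. Condition 1 thus has probability $2^{-k}$. Given the data in $I\cup P$, condition 2 has probability $2^{-(n-m-k)}$.

Given $X_P$, the restriction of $X_I$ to $V^\perp$ is independent of $w$ and $r_I$. Conditionally on these,
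$$\mu\sim\mathcal N\big(0,\,|r_I|^2(X_PX_P^\top)^{-1}\big).$$
For a fixed unit vector $e$, the Wishart matrix $X_PX_P^\top$ satisfies $1/\big(e^\top(X_PX_P^\top)^{-1}e\big)\sim\chi^2_{d-m+1}$ [13, Theorem 3.2.12]. Comparing one-dimensional projections shows that, independently of conditions 1 and 2,
$$\mu\sim\sigma\,g\cot\Theta,\qquad g\sim\mathcal N(0,I_m),\qquad\tan\Theta=\chi_{d-m+1}/\chi_{k+m-d},$$
where $g$ and the two $\chi$ variables are independent. This $\Theta$ has the law of $\Theta_{m,k}$. Given $\Theta$, condition 3 asks each standard Gaussian pair $(g_i,-\xi_i)$ to lie in a wedge of angle $\Theta$. Its probability is $(\Theta/2\pi)^m$. Summing over $P$ and $I$ gives the formula.

For the upper bound, let $n\ge2d$. We have $\Theta/2\pi\le\frac14\sin\Theta$ and
$$\mathbb E\sin^{2m}\Theta_{m,k}=\prod_{i=0}^{m-1}\frac{d-m+1+2i}{k+1+2i}\le(2d)^m\frac{k!}{(k+m)!}.$$
For $k\sim\mathrm{Bin}(n-m,\frac12)$, the mean of $k!/(k+m)!$ is at most $2^m(n-m)!/n!\le(4/n)^m$. By Cauchy–Schwarz, the term with index $m$ is at most
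$$2\,\frac{n^m}{m!}\,4^{-m}\Big(\frac{8d}n\Big)^{m/2}\le2\,\frac{d^m}{m!}\Big(\frac nd\Big)^{(d-1)/2}.$$
This also covers the first sum in the formula, which is the term $m=0$. Summing over $m$ gives the upper bound.

For the lower bound, keep only $m=d-1$. Then $\binom nm\ge(n/d)^{d-1}$, and $k\ge2$ with probability at least $1/2$. For such $k$,
$$\mathbb P\big(\sin^2\Theta_{m,k}\ge d/n\big)=(1-d/n)^{(k-1)/2}\ge e^{-d}.$$
Hence $\mathbb EN_0\ge e^{-d}(2\pi)^{-(d-1)}(n/d)^{(d-1)/2}$, which implies the stated bound. □
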